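# THE PROXIMAL POINT METHOD WITH EVEN REGULARIZING FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the iteration $g(x_{n+1}-x_n)+T(x_{n+1})\ni 0$ for finding a zero $\bar x$ of a set-valued mapping $T$ between Banach spaces $X$ and $Y$, where $g(0)=0$ and $g$ has Lipschitz constant $\lambda$ near the origin. Aragón Artacho, Dontchev and Geoffroy proved local linear convergence when the product of $\lambda$ and the modulus of regularity of $T$ is less than $1/2$. We ask whether the shape of $g$ can change this constant. We prove that if $T$ is strongly regular and $g$ is even, then local R-linear convergence holds with $1/2$ replaced by $\sqrt2/2$, and by $\sqrt3/2$ when $X$ is a Hilbert space. These constants, and the rates we obtain, are best possible in $\ell_\infty$ and $\ell_2$, respectively. If $T$ is only metrically regular, with locally closed graph, an example in $\ell_1$ shows that evenness may bring no gain. However, if $g(u)$ depends only on $\|u\|$, then the constant $1$ ensures the existence of an R-linearly convergent sequence from every point near $\bar x$, and this constant is also best possible.

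**Résumé.** On considère l'itération $g(x_{n+1}-x_n)+T(x_{n+1})\ni0$, où $g$ s'annule à l'origine et est lipschitzienne de constante $\lambda$ au voisinage de ce point. Sa convergence locale est connue lorsque le produit de $\lambda$ par le module de régularité de $T$ est inférieur à $1/2$. Si $T$ est fortement régulière et $g$ est paire, on obtient la convergence locale R-linéaire avec la constante $\sqrt2/2$, et avec $\sqrt3/2$ dans le cas hilbertien. Ces constantes sont optimales dans $\ell_\infty$ et $\ell_2$ respectivement. Si $T$ est seulement métriquement régulière, de graphe localement fermé, la parité ne suffit plus en général, mais pour $g$ radiale la constante optimale assurant l'existence locale d'une suite convergente est $1$.

## 1. INTRODUCTION

This paper is concerned with the inclusion

$$T(x)\ni 0, \tag{1.1}$$

where $T:X\rightrightarrows Y$ is a set-valued mapping between real Banach spaces. Aragón Artacho, Dontchev and Geoffroy [1] proposed solving it by the iteration

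$$g_n(x_{n+1}-x_n)+T(x_{n+1})\ni 0\quad\text{for } n=0,1,2,\dots, \tag{1.2}$$

in which the functions $g_n:X\to Y$ vanish at the origin and have Lipschitz constant $\lambda$ on a common neighborhood of it. Their condition at a solution $\bar x$ is

$$\lambda\operatorname{reg}T(\bar x|0)<\tfrac12, \tag{1.3}$$

where $\operatorname{reg}$ denotes the modulus of metric regularity. If (1.3) holds and the graph of $T$ is locally closed, each point near $\bar x$ starts a sequence that converges linearly to $\bar x$. The same constant $1/2$ appears in their theorems for strongly regular and strongly subregular mappings.

The freedom to choose nonlinear $g_n$ is put forward in [1] as a way to improve the method, yet the estimates there depend on $g_n$ only through its Lipschitz constant. *Can a nonlinear function do better than the classical choice $g(u)=\lambda u$ without being any smaller, and by how much?* We study this question mainly for the iteration

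$$g(x_{n+1}-x_n)+T(x_{n+1})\ni 0\quad\text{for } n=0,1,2,\dots, \tag{1.4}$$

with one function $g$ used at all steps.

For the classical choice, (1.3) is sharp: when $T(x)=-x$ and $g(u)=u/2$, the iterates are $x_n=(-1)^nx_0$. This oscillation relies on $g$ distinguishing a step from its opposite, which suggests taking $g$ *even*, that is, $g(-u)=g(u)$. We prove the following.

- If $T$ is strongly regular and $g$ is even, then $1/2$ can be replaced by $\sqrt2/2$. This is sharp in $\ell_\infty$.
- If in addition $X$ is a Hilbert space, it can be replaced by $\sqrt3/2$. This is sharp in $\ell_2$, already for linear $T$ and the coordinatewise absolute value $g(u)=\lambda|u|$.
- If $T$ is only metrically regular, with locally closed graph, then $1/2$ remains sharp for $g(u)=\lambda|u|$ in $\ell_1$. However, it can be replaced by $1$ in all Banach spaces when $g$ is *radial*, that is, depends only on $\|u\|$.

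Thus on $\ell_2$ the functions $\lambda u$, $\lambda|u|$ and $\lambda\|u\|e$, with $\|e\|=1$, have the same Lipschitz constant and the same norm at every point, while their exact constants for strongly regular mappings are $1/2$, $\sqrt3/2$ and $1$. Each convergence result comes with its best possible R-linear rate. Our comparison concerns convergence only, not the cost of solving the subproblems.

The classical method is due to Martinet [10] and Rockafellar [12], and its local convergence without monotonicity was studied by Pennanen [11]. The analysis in [1] was continued by Aragón Artacho and Geoffroy [3] and by Aragón Artacho and Gaydu [2], who treated inexact steps and dependence on parameters. As far as we know, symmetry of $g$ has not been used in this line of work. One can go beyond (1.3) by assuming some form of monotonicity, possibly combined with relaxation; see Evens et al. [7] and Le, Mordukhovich and Théra [9]. Nonlinear functions of the step appear in the anisotropic method of Laude and Patrinos [8] and in the work of Luque discussed there, but those functions are monotone. Here neither $T$ nor $g$ is assumed monotone, and the iteration of [1] is left unchanged.

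The proof in Hilbert space compares each step with a geometrically weighted average of the earlier ones. The idea of summing quadratic inequalities over pairs of times, with additional inequalities supplied by a symmetry of the nonlinearity, comes from the multiplier method of Zames and Falb [13], where the symmetry is oddness. See [4] for its use in estimating rates. Our argument does not require results from that theory.

Section 2 contains the definitions and two standard lemmas. In Section 3 we prove the main result, Theorem 3.1, and its Banach space counterpart. Section 4 shows that both are sharp and finds the exact constants for other symmetry groups. Section 5 treats metrically regular and strongly subregular mappings.

## 2. REGULARITY AND EVENNESS

We write $\mathcal B_r(x)$ for the closed ball with center $x$ and radius $r$, and $d(x,C)$ for the distance from $x$ to $C$, with $d(x,\emptyset)=\infty$. Throughout, $0\in T(\bar x)$, $g(0)=0$ and $\lambda>0$.

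**Definition 2.1.** The mapping $T$ is *metrically regular* at $\bar x$ for $0$ if, for some $\kappa>0$,

$$d(x,T^{-1}(y))\le\kappa\, d(y,T(x))\quad\text{for all }(x,y)\text{ near }(\bar x,0). \tag{2.1}$$

The infimum of such $\kappa$ is $\operatorname{reg}T(\bar x|0)$. The mapping is *strongly regular* there if, in addition, $S(y)=T^{-1}(y)\cap U$ is a single point for some neighborhood $U$ of $\bar x$ and all $y$ near $0$.

In the strongly regular case, every $\kappa>\operatorname{reg}T(\bar x|0)$ is a Lipschitz constant of $S$ near $0$; see [6, Section 3G]. In Hilbert space we work with a graded notion of evenness, which also covers other symmetries.

**Definition 2.2.** Let $X$ be a Hilbert space and $0<\theta\le1$. A function $g:X\to Y$ is *$\theta$-even with constant $\lambda$* if, for all $u,v$ near $0$,

$$\|g(u)-g(v)\|^2\le\lambda^2\big(\|u\|^2+\|v\|^2+2\sigma\langle u,v\rangle\big)\quad\text{for }\sigma=-1\text{ and }\sigma=\theta. \tag{2.2}$$

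The case $\sigma=-1$ is the Lipschitz condition. For $\theta=1$, the other case reads $\|g(u)-g(v)\|\le\lambda\|u+v\|$. Hence "$1$-even with constant $\lambda$" means precisely "even and $\lambda$-Lipschitz near $0$".

**Lemma 2.3.** *Let $T$ be strongly regular at $\bar x$ for $0$, let $g$ be $\lambda$-Lipschitz near $0$, and let $\kappa>\operatorname{reg}T(\bar x|0)$ satisfy $q:=\kappa\lambda<1$. Put $H(u)=S(-g(u))$. If $a>0$ is small enough, then for points of $\mathcal B_a(\bar x)$ the iteration (1.4) is equivalent to*

$$x_{n+1}=H(x_{n+1}-x_n), \tag{2.3}$$

*and it implies*

$$\|x_{n+1}-\bar x\|\le q\|x_{n+1}-x_n\|\le\frac q{1-q}\|x_n-\bar x\|. \tag{2.4}$$

*Suppose further that, for some $C\ge1$ and $\gamma\in(0,1)$, all finite sequences in $\mathcal B_a(\bar x)$ generated by (1.4) satisfy*

$$\|x_n-\bar x\|\le C\gamma^n\|x_0-\bar x\|. \tag{2.5}$$

*Then every $x_0$ with $\|x_0-\bar x\|\le(1-q)a/C$ starts exactly one infinite sequence in $\mathcal B_a(\bar x)$ generated by (1.4).*

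*Proof.* Take $a$ so small that $\mathcal B_a(\bar x)\subset U$ and

$$\|H(u)-H(v)\|\le\kappa\|g(u)-g(v)\|\le q\|u-v\|\quad\text{on }\mathcal B_{2a}(0).$$

The equivalence follows from the definition of $S$, and (2.4) follows from $H(0)=\bar x$ and the triangle inequality. If $\|x_n-\bar x\|\le(1-q)a$, the contraction $x\mapsto H(x-x_n)$ maps $\mathcal B_a(\bar x)$ into itself, since $q(2-q)\le1$. It therefore has exactly one fixed point $x_{n+1}$ there. By (2.5), this step can be repeated indefinitely. $\square$

The next lemma, needed in Section 5, is the usual Lyusternik–Graves iteration; compare [5]. We call $\operatorname{gph}T$ *locally closed* at a point if its intersection with some closed ball around that point is closed.

**Lemma 2.4.** *Let $\operatorname{gph}T$ be locally closed at $(\bar x,0)$, and let $\operatorname{reg}T(\bar x|0)<\kappa<1/\lambda$. There is $\delta>0$ such that the following hold whenever $y\in T(\xi)$, $\|\xi-\bar x\|\le\delta$ and $\|y\|\le\delta$.*

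*(i) For every $y'\in\mathcal B_\delta(0)$ there is $\xi'\in T^{-1}(y')$ with $\|\xi'-\xi\|\le\kappa\|y'-y\|$.*

*(ii) For every $\lambda$-Lipschitz $h:X\to Y$ with $\|h(\xi)\|\le\delta$ there is $x$ such that*

$$h(x)+T(x)\ni0\quad\text{and}\quad\|x-\xi\|\le\frac{\kappa}{1-\kappa\lambda}\|y+h(\xi)\|.$$

*Proof.* Using (2.1) with a constant smaller than $\kappa$, we get (i) with some radius $\delta_0$. We may assume that the part of the graph in $\mathcal B_{\delta_0}(\bar x)\times\mathcal B_{\delta_0}(0)$ is closed. For (ii), start from $(\xi_0,y_0)=(\xi,y)$, put $y_{k+1}=-h(\xi_k)$, and obtain $\xi_{k+1}$ from (i). Then $\|y_{k+1}-y_k\|\le(\kappa\lambda)^k\|y+h(\xi)\|$ and $\|\xi_{k+1}-\xi_k\|\le\kappa\|y_{k+1}-y_k\|$. If

$$\delta\Big(1+\frac{2\max\{1,\kappa\}}{1-\kappa\lambda}\Big)\le\delta_0,$$

all these pairs stay in the closed part of the graph, and $x=\lim\xi_k$ has the required properties. $\square$

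## 3. CONVERGENCE FOR STRONGLY REGULAR MAPPINGS

We first define the rate. Let $0<\theta\le1$ and $0<q<1$. The function $b\mapsto b(1+\theta-b)$ increases from $0$ to $\theta$ on $[0,\theta]$. Hence there are unique $b\in(0,\theta)$ and $\gamma=\gamma_\theta(q)>0$ with

$$b(1+\theta-b)=\theta q^2,\qquad \gamma^2=\frac{b(1+\theta-b)}{(1+b)(\theta-b)}. \tag{3.1}$$

In the last fraction, the denominator minus the numerator equals $\theta-2b$. Consequently

$$\gamma_\theta(q)<1\iff b<\theta/2\iff q<\tfrac12\sqrt{2+\theta}. \tag{3.2}$$

For $\theta=1$ we have $b=1-\sqrt{1-q^2}$ and $\gamma=q/\sqrt{1-b^2}$.

**Theorem 3.1.** *Let $X$ be a Hilbert space, $Y$ a Banach space, and $T:X\rightrightarrows Y$ strongly regular at $\bar x$ for $0$. Let $g$ be $\theta$-even with constant $\lambda$, and let $\kappa>\operatorname{reg}T(\bar x|0)$ satisfy*

$$q:=\kappa\lambda<\tfrac12\sqrt{2+\theta}.$$

*Then there exist $a>0$, $C\ge1$ and a neighborhood $O$ of $\bar x$ such that each $x_0\in O$ starts exactly one sequence in $\mathcal B_a(\bar x)$ generated by (1.4), and*

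$$\|x_n-\bar x\|\le C\gamma_\theta(q)^n\|x_0-\bar x\|\quad\text{for all }n.$$

*In particular, if $g$ is even and $\lambda$-Lipschitz near $0$, local R-linear convergence holds whenever $\lambda\operatorname{reg}T(\bar x|0)<\sqrt3/2$.*

*Proof.* Take $H$ and $a$ from Lemma 2.3, with (2.2) valid on $\mathcal B_{2a}(0)$. It suffices to prove (2.5) for finite sequences in $\mathcal B_a(\bar x)$. Put $s=q^{-2}$ and $u_n=x_n-x_{n-1}$, so that $x_n=H(u_n)$ for $n\ge1$. Since (2.2) is affine in $\sigma$,

$$s\|H(u)-H(v)\|^2\le\|u\|^2+\|v\|^2+2\sigma\langle u,v\rangle \tag{3.3}$$

for all $u,v\in\mathcal B_{2a}(0)$ and $\sigma\in[-1,\theta]$.

Let $\beta=b/(1+b)$. Starting from $v_1=0$, $w_1=x_1$ and $V_1=\|u_1\|^2$, define

$$v_{n+1}=\beta v_n+(1-\beta)u_{n+1},\qquad w_{n+1}=\beta w_n+(1-\beta)x_{n+1},$$

$$V_{n+1}=\beta V_n+\beta(1-\beta)\big(\|u_{n+1}-v_n\|^2-s\|x_{n+1}-w_n\|^2\big). \tag{3.4}$$

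We claim that, for all $u\in\mathcal B_{2a}(0)$ and $\sigma\in[-1,\theta]$,

$$s\|H(u)-w_n\|^2\le\|u\|^2+\|v_n\|^2+2\sigma\langle u,v_n\rangle+V_n. \tag{3.5}$$

For $n=1$ this is (3.3) with $v=u_1$ and $\sigma=0$. To pass from $n$ to $n+1$, add $\beta$ times (3.5) to $1-\beta$ times (3.3) with $v=u_{n+1}$. Then apply on both sides the identity

$$\beta\|z\|^2+(1-\beta)\|z'\|^2=\|\beta z+(1-\beta)z'\|^2+\beta(1-\beta)\|z-z'\|^2.$$

The terms left over are exactly those in (3.4), which proves the claim.

Taking $u=u_{n+1}$ and $\sigma=-1$ in (3.5), we see that the last factor in (3.4) is at least $-V_n$. Hence $V_{n+1}\ge\beta^2V_n$, and so $V_n\ge0$ for all $n$.

Next, $x_n-w_n=bv_n$ for all $n$. This holds for $n=1$. If it holds for $n$, then

$$x_{n+1}-w_n=u_{n+1}+bv_n=(1+b)v_{n+1}, \tag{3.6}$$

and therefore $x_{n+1}-w_{n+1}=\beta(x_{n+1}-w_n)=bv_{n+1}$.

By (3.6), $u_{n+1}-v_n=(1+b)(v_{n+1}-v_n)$, so (3.4) becomes

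$$V_{n+1}+(s-1)b\|v_{n+1}\|^2=\beta V_n+b\|v_n\|^2-2b\langle v_n,v_{n+1}\rangle. \tag{3.7}$$

Similarly, (3.5) with $u=u_{n+1}$ and $\sigma=\theta$ becomes

$$(s-1)(1+b)^2\|v_{n+1}\|^2\le V_n+(1+b^2-2\theta b)\|v_n\|^2+2(1+b)(\theta-b)\langle v_n,v_{n+1}\rangle. \tag{3.8}$$

Multiply (3.8) by $m=b/\big((1+b)(\theta-b)\big)$ and add (3.7). The inner products cancel, and we obtain

$$V_{n+1}+m(1+\theta)(s-1)(1+b)\|v_{n+1}\|^2\le(\beta+m)V_n+m(1+\theta)(1-b)\|v_n\|^2.$$

From (3.1),

$$\beta+m=\gamma^2,\qquad s-1=\frac{(1-b)(\theta-b)}{b(1+\theta-b)}=\frac{1-b}{(1+b)\gamma^2}.$$

Thus, with $K=m(1+\theta)(1-b)/\gamma^2>0$,

$$V_{n+1}+K\|v_{n+1}\|^2\le\gamma^2\big(V_n+K\|v_n\|^2\big).$$

Since $V_n\ge0$, it follows that $\|v_n\|\le K^{-1/2}\gamma^{n-1}\|u_1\|$. By (3.6), $\|u_n\|\le C'\gamma^n\|u_1\|$ for $n\ge1$, where $C'$ depends only on $q$ and $\theta$. Finally, (2.4) gives $\|x_n-\bar x\|\le q\|u_n\|$ and $\|u_1\|\le\|x_0-\bar x\|/(1-q)$. This proves (2.5). $\square$

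In an arbitrary Banach space we compare only consecutive steps.

**Theorem 3.2.** *Let $X$ and $Y$ be Banach spaces and let $T$ be strongly regular at $\bar x$ for $0$. Let $g$ be even and $\lambda$-Lipschitz near $0$, and let $\kappa>\operatorname{reg}T(\bar x|0)$ satisfy $q:=\kappa\lambda<\sqrt2/2$. Then the existence, uniqueness and error estimate of Theorem 3.1 hold with the rate $q/\sqrt{1-q^2}$. Moreover,*

$$\|x_{n+2}-\bar x\|\le\frac{q^2}{1-q^2}\|x_n-\bar x\|\quad\text{for all }n\ge0. \tag{3.9}$$

*Proof.* The function $H$ of Lemma 2.3 is even. Hence, for a sequence in $\mathcal B_a(\bar x)$,

$$\|x_{n+2}-x_{n+1}\|=\|H(x_{n+2}-x_{n+1})-H(x_n-x_{n+1})\|\le q\|x_{n+2}-x_n\|.$$

By (2.4), $\|x_{n+2}-\bar x\|\le q^2\|x_{n+2}-x_n\|$, and the triangle inequality gives (3.9). Together with (2.4) for the first step, this yields (2.5). $\square$

Two features of these theorems cannot be removed, as the identity $T(x)=x$ on $\mathbb R$ shows. First, the error need not decrease at every step: for $g(u)=q|u|$ and $x_0>0$ we get $x_1=-qx_0/(1-q)$. Second, one cannot use an arbitrary sequence of even functions: with $g_n(u)=(-1)^n|u|/2$ and $x_0>0$, iteration (1.2) gives $x_n=(-1)^nx_0$.

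## 4. SHARPNESS OF THE CONSTANTS

In the examples below, $T$ is a linear isomorphism and $\bar x=0$, so that $\operatorname{reg}T(0|0)=\|T^{-1}\|$. When $\lambda\|T^{-1}\|<1$, each step of (1.4) has a unique solution. In each example all positive multiples of the constructed sequence also satisfy (1.4), so its behavior occurs arbitrarily close to $\bar x$.

**Proposition 4.1.** *Let $0<\theta\le1$, $0<q<1$ and $X=Y=\ell_2$. There exist a linear isomorphism $T$ with $\|T^{-1}\|=q$, a positively homogeneous function $g$ that is $\theta$-even with constant $1$, and a sequence satisfying (1.4) with*

$$\|x_n\|=\gamma_\theta(q)^n\|x_0\|>0.$$

*For $\theta=1$ one can take $g(u)=|u|$.*

*Proof.* Keep the notation $b,\beta$ of Section 3 and put $\rho=\gamma_\theta(q)^2$. By (3.1), $\beta<\rho$ and

$$\sum_{l\ge1}\beta^l=b,\qquad\sum_{l\ge1}(\beta/\rho)^l=\theta-b.$$

Index the coordinates of $\ell_2$ by $\Lambda=\{(i,j)\in\mathbb Z^2: i<j\}$, and set

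$$c_{ij}=\rho^i\beta^{j-i},\qquad x_n=\sum_{i\le n<j}\sqrt{c_{ij}}\,e_{ij}.$$

The steps are

$$u_n=x_n-x_{n-1}=\sum_{j>n}\sqrt{c_{nj}}\,e_{nj}-\sum_{i<n}\sqrt{c_{in}}\,e_{in}.$$

For $k<n$, the supports of $u_k$ and $u_n$ meet only at $(k,n)$, where the two vectors have opposite signs. Summing geometric series and using (3.1), we find

$$\begin{aligned}\langle x_k,x_n\rangle&=\theta q^2\rho^k\beta^{n-k}&&(k\le n),\\ \langle u_k,u_n\rangle&=-\rho^k\beta^{n-k}&&(k<n),\\ \|u_n\|^2&=\theta\rho^n.\end{aligned} \tag{4.1}$$

Let $u^+$ and $u^-$ be the positive and negative parts of $u$. Define

$$g(u)=\big(u^++\theta u^-,\ \sqrt{1-\theta^2}\,u^-\big)\in\ell_2\oplus\ell_2\cong\ell_2,$$

omitting the second component if $\theta=1$. Put

$$P=\langle u^+,v^+\rangle+\langle u^-,v^-\rangle,\qquad N=\langle u^+,v^-\rangle+\langle u^-,v^+\rangle.$$

Then $P,N\ge0$, $\langle u,v\rangle=P-N$ and $\langle g(u),g(v)\rangle=P+\theta N$. Consequently $\|g(u)\|=\|u\|$ and

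$$\langle g(u),g(v)\rangle\ge\max\{\langle u,v\rangle,-\theta\langle u,v\rangle\},$$

which gives (2.2) with $\lambda=1$.

By (4.1), $q^2\langle g(u_k),g(u_n)\rangle=\langle x_k,x_n\rangle$ for all $k,n\ge1$. Thus $x_n\mapsto-qg(u_n)$, $n\ge1$, extends to a linear isometry between the closed spans of these vectors. Both spans have infinite codimension, since no coordinate with $j\le0$ is used. The isometry therefore extends to a surjective linear isometry $Q:X\to Y$. For $T=Q/q$ we have $g(u_n)+T(x_n)=0$ for $n\ge1$, and $\|x_n\|^2=\rho^n\|x_0\|^2$ by (4.1). $\square$

Since $\gamma_\theta$ is continuous, the rate in Theorem 3.1 cannot be lowered. By (3.2), convergence can fail when $\lambda\operatorname{reg}T(\bar x|0)=\frac12\sqrt{2+\theta}$. The constant $\sqrt3/2$ is also the largest one valid in all Euclidean spaces.

**Proposition 4.2.** *For each $q\in(\sqrt3/2,1)$ there exist $d$ and an invertible $d\times d$ matrix $T$, with $\|T^{-1}\|\le q$ in the Euclidean operator norm, such that*

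$$|x_{n+1}-x_n|+Tx_{n+1}=0$$

*has a nonzero periodic solution.*

*Proof.* Use coordinates $(i,k)\in\mathbb Z_N\times\{1,\dots,N-1\}$. Let $x_n(i,k)=3^{-k/2}$ if $n-i\in\{0,\dots,k-1\}$ modulo $N$, and let it be $0$ otherwise. For $u_n=x_n-x_{n-1}$, the coordinate $|u_n|(i,k)$ equals $3^{-k/2}$ if $n-i\in\{0,k\}$, and is $0$ otherwise.

The Gram matrices of $(x_n)_{n\in\mathbb Z_N}$ and $(|u_n|)_{n\in\mathbb Z_N}$ are circulant. Their eigenvalues on the common eigenvector $(\omega^n)$, where $\omega^N=1$, are

$$A_N(\omega)=\sum_{k=1}^{N-1}3^{-k}|1+\omega+\dots+\omega^{k-1}|^2,\qquad B_N(\omega)=\sum_{k=1}^{N-1}3^{-k}|1+\omega^k|^2.$$

For $|\omega|=1$ and $c=\operatorname{Re}\omega$ we have $\sum_{k\ge1}3^{-k}\operatorname{Re}\omega^k=(3c-1)/(10-6c)$. It follows that, uniformly on the unit circle,

$$A_N(\omega)\to\frac3{5-3c},\qquad B_N(\omega)\to\frac4{5-3c}.$$

For large $N$, therefore, $0<A_N\le q^2B_N$. Both families are then linearly independent, and $-|u_n|\mapsto x_n$ defines an isomorphism of norm at most $q$ between their spans. Extend it by $q$ times an isometry between the orthogonal complements, and take the result as $T^{-1}$. $\square$

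We now show that neither the rate nor the constant in Theorem 3.2 can be improved.

**Proposition 4.3.** *Let $0<q<1$ and let $T$ be the identity on $\ell_\infty$. There exist an even $q$-Lipschitz function $g$ and points $x_n$ with $\|x_n\|=(q/\sqrt{1-q^2})^n$ such that $(tx_n)$ satisfies (1.4) for every $t>0$.*

*Proof.* Put $p=\sqrt{1-q^2}$. Let $F$ be the set of real sequences $(f_n)_{n\ge0}$ with $|f_n|\le1$ for $n\ge0$ and $|qf_n-pf_{n-1}|\le1$ for $n\ge1$. Consider the functions

$$\xi_n(f)=f_n\quad(n\ge0),\qquad\eta_n=q\xi_n-p\xi_{n-1}\quad(n\ge1),$$

with the supremum norm on $F$. Restriction to a countable subset of $F$ that is dense in the product topology embeds their span isometrically in $\ell_\infty$.

The set $F$ contains the unit coordinate vectors and all sequences with entries $\pm1/(p+q)$. Hence $\|\xi_n\|=\|\eta_n\|=1$. We claim that

$$\|t\xi_n-t'\xi_k\|\le\|t\eta_n\pm t'\eta_k\|\quad\text{for }t,t'\ge0\text{ and }1\le k<n. \tag{4.2}$$

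If $k\le n-2$, or if $k=n-1$ and the sign is minus, a suitable sequence with entries $\pm1/(p+q)$ shows that the right side equals $t+t'$. This proves (4.2) in those cases.

In the remaining case, take $f\in F$ and put

$$A=\max\{f_n,0\},\qquad B=\max\{-f_{n-1},0\},\qquad h=qA+pB.$$

These three numbers lie in $[0,1]$. Let $\tilde f$ have the entries $-h$, $qB-pA$, $h$ in positions $n-2$, $n-1$, $n$, and zeros elsewhere. Since $p^2+q^2=1$,

$$q\tilde f_n-p\tilde f_{n-1}=A,\qquad q\tilde f_{n-1}-p\tilde f_{n-2}=B.$$

Hence $\tilde f\in F$, and

$$tf_n-t'f_{n-1}\le tA+t'B\le\|t\eta_n+t'\eta_{n-1}\|.$$

As $F=-F$, the claim follows.

By (4.2), the formula $H(t\eta_n)=q|t|\xi_n$ defines an even $q$-Lipschitz function on the union of the lines $\mathbb R\eta_n$. Extend each coordinate to $\ell_\infty$ with the same constant by McShane's theorem, and replace the extension by $(H(u)+H(-u))/2$. For $x_n=(q/p)^n\xi_n$ we have $x_n-x_{n-1}=(q/p)^n\eta_n/q$. Therefore $H(tx_n-tx_{n-1})=tx_n$ for $t>0$, and we take $g=-H$. $\square$

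As an illustration of the role of $\theta$, we determine the exact constants for other symmetries. Let $G\ne\{I\}$ be a closed subgroup of the orthogonal group $O(d)$ that acts irreducibly on $\mathbb R^d$. Let it act termwise on the space $X=\ell_2(\mathbb R^d)$ of square summable sequences of vectors, and put

$$\theta_G=-\frac1d\min_{R\in G}\operatorname{tr}R.$$

**Corollary 4.4.** *We have $0<\theta_G\le1$. Every $\lambda$-Lipschitz function $g$ on $X$ with $g(Ru)=g(u)$ for all $R\in G$ is $\theta_G$-even with constant $\lambda$. For this class of functions, the constant $\frac12\sqrt{2+\theta_G}$ and the rate in Theorem 3.1 are best possible.*

*Proof.* The Haar average of the elements of $G$ is the projection onto the fixed vectors, hence zero. So the trace has mean zero on $G$ and is positive near $I$, which gives $0<\theta_G\le1$.

Let $R_0$ minimize the trace. The average of $RR_0^{\pm1}R^{-1}$ over $R\in G$ and both signs is symmetric and commutes with $G$. By irreducibility it is a scalar matrix, and its trace shows that it equals $-\theta_GI$. Averaging $\|g(u)-g(v)\|^2\le\lambda^2\|u-R'v\|^2$ over these elements $R'$ gives (2.2).

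For sharpness, identify $X$ with $\ell_2(\Lambda)\otimes\mathbb R^{d\times d}$, where matrices carry the inner product $\operatorname{tr}(A^\top B)/d$ and $G$ acts by left multiplication. Take $x_n,u_n$ from Proposition 4.1 with $\theta=\theta_G$, and set

$$H(tu_n\otimes R)=tx_n\otimes I\quad\text{for }t\ge0,\ n\ge1,\ R\in G.$$

By (4.1), $\|x_n\|=q\|u_n\|$, and $\langle x_k,x_n\rangle\ge q^2\tau\langle u_k,u_n\rangle$ for every $\tau\in[-\theta_G,1]$. Inner products of elements of $G$ lie in this interval, so $H$ is well defined and $q$-Lipschitz. By Kirszbraun's theorem it has a $q$-Lipschitz extension to $X$. Replacing $H(u)$ by the average of $H(Ru)$ over $G$ makes the extension invariant and preserves the prescribed values. With $T$ the identity and $g=-H$, the sequences $(tx_n\otimes I)$ satisfy (1.4) and have the exact rate $\gamma_{\theta_G}(q)$. $\square$

For example, invariance under plane rotations through $2\pi/3$ gives the constant $\sqrt{10}/4$. The value $\sqrt3/2$ is reached exactly when $-I\in G$.

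## 5. METRIC REGULARITY AND STRONG SUBREGULARITY

In [1], metric regularity and strong regularity lead to the same constant. For even functions this is no longer so.

**Theorem 5.1.** *There is a mapping $T:\ell_1\rightrightarrows\ell_1$ with closed graph, $0\in T(0)$ and $\operatorname{reg}T(0|0)=1$ that has the following property. For $g(u)=\lambda|u|$ with $0<\lambda<1$, every sequence generated by (1.4) satisfies*

$$\|x_{n+1}-x_n\|\ge\frac\lambda{1-\lambda}\|x_n-x_{n-1}\|\quad\text{for }n\ge1. \tag{5.1}$$

*In particular, if $\lambda\ge1/2$, there are starting points arbitrarily close to $0$ from which no sequence converges.*

*Proof.* Call a *path* a finite or infinite sequence $\pi=(y_0,y_1,\dots)$ of finitely supported rational vectors such that $y_0=0$, consecutive terms are distinct, and the length $\sum_j\|y_j-y_{j-1}\|$ is finite. Let $y(\pi)$ be its last term or its limit.

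There are countably many finite paths. We may therefore assign to them distinct positive integers $\nu(y_0,\dots,y_j)$, each lying outside the supports of $y_0,\dots,y_j$. Define

$$x(\pi)=\sum_{j\ge1}\|y_j-y_{j-1}\|\,e_{\nu(y_0,\dots,y_j)},\qquad\operatorname{gph}T=\{(x(\pi),y(\pi)):\pi\text{ is a path}\}.$$

The path $(0)$ gives $0\in T(0)$.

Let $\pi\ne\pi'$, and let $y_*$ be the last term of their longest common initial part. Then $\|x(\pi)-x(\pi')\|$ is the sum of the lengths of the two remaining parts. Therefore

$$\|x(\pi)-x(\pi')\|\ge\|y(\pi)-y_*\|+\|y(\pi')-y_*\|. \tag{5.2}$$

Moreover, by the choice of $\nu$, the vectors $x(\pi)-x(\pi')$ and $y_*$ have disjoint supports.

To see that the graph is closed, let $x(\pi_k)\to x$. Each coordinate of $x(\pi_k)$ takes at most two values, so it is eventually constant. The nonzero coordinates of $x$ thus correspond to the nontrivial finite paths that are initial parts of $\pi_k$ for all large $k$. These are the initial parts of a single path $\pi$ of length $\|x\|$, and $x=x(\pi)$. By (5.2), $y(\pi_k)\to y(\pi)$.

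To prove metric regularity, take a path $\pi$, a vector $y\in\ell_1$ and $\varepsilon>0$. Remove from $\pi$ a tail of length less than $\varepsilon$, possibly empty, so that a finite path remains. By density, this finite path can be continued to a path with endpoint $y$ by adding length at most $\|y-y(\pi)\|+2\varepsilon$. Hence $d(x(\pi),T^{-1}(y))\le\|y-y(\pi)\|$, which is (2.1) with $\kappa=1$. The modulus equals $1$ because $\|x(\pi)\|\ge\|y(\pi)\|$.

Now let (1.4) hold and put $u_n=x_n-x_{n-1}$. For $n\ge1$ we have $x_n=x(\pi_n)$ with $y(\pi_n)=-\lambda|u_n|$. If $\pi_{n+1}=\pi_n$, then $u_{n+1}=0$ and hence $u_n=0$, so (5.1) holds. Otherwise apply (5.2) to $\pi_n$ and $\pi_{n+1}$. Since $y(\pi_{n+1})=-\lambda|u_{n+1}|$ and $y_*$ have disjoint supports,

$$\|u_{n+1}\|\ge\big(\lambda\|u_n\|-\|y_*\|\big)+\big(\lambda\|u_{n+1}\|+\|y_*\|\big).$$

This is (5.1). Finally, every $x(\pi)$ has nonnegative coordinates, so $u_1\ne0$ whenever $x_0$ has a negative coordinate. $\square$

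For radial functions, by contrast, metric regularity is enough. The next theorem also lets the functions vary with $n$. It covers, for example, $g_n(u)=\lambda_n\|u\|e$ with $\|e\|=1$ and $0\le\lambda_n\le\lambda$.

**Theorem 5.2.** *Let $X$ and $Y$ be Banach spaces, let $T$ be metrically regular at $\bar x$ for $0$, and let $\operatorname{gph}T$ be locally closed at $(\bar x,0)$. Let $g_n=c\circ\varphi_n$, where $c:[0,\infty)\to Y$ is $\lambda$-Lipschitz, each $\varphi_n:X\to[0,\infty)$ is $1$-Lipschitz, $c(0)=0$ and $\varphi_n(0)=0$. Suppose that $\kappa>\operatorname{reg}T(\bar x|0)$ and $q:=\kappa\lambda<1$. Then there is a neighborhood $O$ of $\bar x$ such that each $x_0\in O$ starts a sequence generated by (1.2) with*

$$\|x_n-\bar x\|\le\frac2{1-q}\Big(\frac q{1+q}\Big)^n\|x_0-\bar x\|\quad\text{for all }n. \tag{5.3}$$

*Proof.* Choose $\kappa'$ with $\operatorname{reg}T(\bar x|0)<\kappa'<\kappa$, and let $\delta$ be given by Lemma 2.4 for $\kappa'$. Put $\mu=\kappa'\lambda$ and $\tau=\mu/(1+\mu)$. Since $\mu<q$, we can fix $N$ with

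$$\frac2{1-\mu}\tau^N\le\Big(\frac q{1+q}\Big)^N. \tag{5.4}$$

Let $O$ be the ball around $\bar x$ of radius $(1-\mu)\delta/\max\{1,3\lambda\}$. If $x_0=\bar x$, take the constant sequence. For any other $x_0\in O$, put $r=\|x_0-\bar x\|$ and $R=r/(1-\mu)$. We first construct $N$ approximate steps along a curve and then correct them.

Partition $[0,R]$ with mesh at most $\varepsilon r$, where $\varepsilon>0$ is specified below. Apply Lemma 2.4(i) successively at the nodes, starting from $(\bar x,0)$, and interpolate linearly. This gives a $\mu$-Lipschitz curve $\xi:[0,R]\to X$ with

$$\xi(0)=\bar x,\qquad-c(t)\in T(\xi(t))\quad\text{at every node }t.$$

Set $z_0=x_0$ and $z_{n+1}=\xi(t_{n+1})$, where $t_{n+1}\in[0,R]$ solves

$$t=\varphi_n(\xi(t)-z_n).$$

A solution exists because the right side is continuous and nonnegative, and is at most $\mu R+r=R$ for $n=0$ and at most $\mu|t-t_n|\le R$ for $n\ge1$.

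For $n\ge1$ we have $t_{n+1}\le\mu|t_{n+1}-t_n|$. Since both $t_n$ and $t_{n+1}$ are nonnegative and $\mu<1$, this forces $t_{n+1}\le t_n$, and then $t_{n+1}\le\tau t_n$. Using $\|z_n-\bar x\|\le\mu t_n$ for $n\ge1$, we get

$$\|z_n-\bar x\|\le\frac{1+\mu}{1-\mu}\tau^nr\quad\text{for }n\ge0. \tag{5.5}$$

Define $d_0=0$ and

$$d_{n+1}=\varepsilon+\frac\mu{1-\mu}(2\varepsilon+d_n).$$

Each $d_n$ is proportional to $\varepsilon$, so we can choose $\varepsilon$, depending only on $\mu$ and $N$, such that $d_n\le\tau^n$ for $n\le N$. We construct exact iterates with $\|x_n-z_n\|\le d_nr$ for $n\le N$.

Suppose that $x_n$ has been found, with $n<N$. By (5.5), $\|x_n-\bar x\|\le2R$. Take a node $t$ within $\varepsilon r$ of $t_{n+1}$, and put $h=g_n(\cdot-x_n)$. Then $\|h(\xi(t))\|\le3\lambda R\le\delta$, and

$$\|h(\xi(t))-c(t)\|\le\lambda\,|\varphi_n(\xi(t)-x_n)-t|\le\lambda(2\varepsilon+d_n)r.$$

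Lemma 2.4(ii), applied at $(\xi(t),-c(t))$, gives a solution $x_{n+1}$ of (1.2) with

$$\|x_{n+1}-z_{n+1}\|\le\frac\mu{1-\mu}(2\varepsilon+d_n)r+\varepsilon r=d_{n+1}r.$$

This completes the induction. By (5.5),

$$\|x_n-\bar x\|\le\frac2{1-\mu}\tau^nr\quad\text{for }0\le n\le N.$$

By (5.4), $x_N$ lies in $O$ and is within $(q/(1+q))^Nr$ of $\bar x$. Repeating the construction from $x_N,x_{2N},\dots$ proves (5.3). $\square$

A radial function that is $\lambda$-Lipschitz near $0$ agrees there with a function $c(\|u\|)$ of the above kind, so Theorem 5.2 applies to it after shrinking $O$.

Both the constant and the rate are sharp when $T$ is the identity. If $g(u)=\|u\|e$ with $\|e\|=1$, and $x_0=te$ with $t>0$, the first step would require $x_1=-\alpha e$ with $\alpha\ge0$ and $\alpha=\alpha+t$, which is impossible. If $g$ is *any* function with $\|g(u)\|=q\|u\|$, then (1.4) gives

$$\|x_{n+1}\|=q\|x_{n+1}-x_n\|\ge q\big(\|x_n\|-\|x_{n+1}\|\big).$$

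Hence no function of this size can guarantee a rate better than $q/(1+q)$.

Finally, recall that $T$ is *strongly subregular* at $\bar x$ for $0$ with constant $\kappa$ if $\|x-\bar x\|\le\kappa\|y\|$ for all $(x,y)\in\operatorname{gph}T$ near $(\bar x,0)$. By [1, Theorem 4.2], if $\kappa\lambda<1/2$, then every sequence that remains near $\bar x$ converges. Symmetry of $g$ does not improve this statement. Indeed, the mapping

$$T(x)=\{y:\|y\|\ge\|x\|\}$$

is both strongly subregular and metrically regular at $0$ for $0$ with constant $1$, and $x_n=(-1)^nx_0$ satisfies (1.4) for every $g$ with $\|g(u)\|=\|u\|/2$. This example also shows that the conclusion of Theorem 5.2 cannot be asserted for all sequences.

The proof of Theorem 5.1 uses the additivity of the $\ell_1$ norm on disjoint supports. We have not determined the best constant for even $g$ when $X$ is a Hilbert space and $T$ is only metrically regular.
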